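\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vc}{vc}

\title{\bf Minimax designs on high-dimensional convex hulls:\\ algorithms and conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-point minimax design covers a design space with $n$ balls of the smallest possible radius. We ask how closely such designs can be approximated when the dimension $p$ is large and the design space is the convex hull of $m$ given points. We present a deterministic algorithm, polynomial in $n$, $m$ and $p$, whose design is always within a factor $O(\sqrt{\log\log n})$ of the global optimum. This factor does not depend on the dimension or the shape of the region. For fixed $\epsilon>0$, the factor drops to $2+\epsilon$ if the exponent of the running time may grow like $(\log\log n)^2$. We then show that a power of $\log\log n$ is necessary: under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm constructs designs within a factor $O((\log\log n)^{1/100})$ of the optimum. Under this hypothesis, no constant factor is attainable in polynomial time, and the best attainable factor lies between two powers of $\log\log n$.
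\end{abstract}

\section{Introduction}

A \textit{minimax design} (Johnson et al., 1990) places $n$ points in a region $\X\subseteq\R^p$ so that the worst-served location in $\X$ is as close to the design as possible. The criterion is used for planning computer experiments and for placing sensors. It is difficult to optimize, and in high dimensions it is difficult even to evaluate, because it involves the global maximum of a function with many local maxima.

Mak and Joseph (2018) set out to generate minimax designs efficiently on high-dimensional convex regions. They replace $\X$ by a large sample, cluster the sample, and improve the result by particle swarm optimization. Their method performs well in simulations with up to eight dimensions, and they prove that the clustering step returns a local optimum of a surrogate criterion. This leaves a basic question open. Can any algorithm, in time polynomial in both the design size and the dimension, produce a design that is guaranteed to be close to the \textit{global} minimax optimum?

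In this paper, we answer the question for regions specified as convex hulls. These include simplices, the set of all blends of given formulations in a mixture experiment, and the region spanned by a set of past observations. In polynomial time, one can always come within a factor $O(\sqrt{\log\log n})$ of the optimum (Theorem \ref{thm:poly}). In slightly more than polynomial time, one can come within a factor $2+\epsilon$ (Theorem \ref{thm:two}). However, under a standard hypothesis on the hardness of satisfiability, every polynomial-time algorithm must lose a power of $\log\log n$ (Theorem \ref{thm:hard}). The lower bound applies to the construction of the design itself, even when the algorithm is not asked to evaluate or certify its output.

Section 2 reviews earlier work and shows why sampling the design space fails in high dimensions. Section 3 develops the algorithms. Section 4 presents the lower bound, and Section 5 lists open problems. Proofs are collected in the Appendix.

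\section{Background and motivation}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\B$ is its unit ball, and $\log$ has base two.

\begin{definition}
For a compact set $\X\subseteq\R^p$, the minimax distance of a finite design $\D$ and the optimal $n$-point distance are
\[
h(\D)=\max_{x\in\X}\min_{y\in\D}\|x-y\|,\qquad r_n=\min\{h(\D):\D\subseteq\X,\ |\D|\le n\}.
\]
\end{definition}

Unless stated otherwise, $\X=\conv\{v_1,\dots,v_m\}$ has more than one point, the $v_i$ are rational, and $n\ge4$. We call the $v_i$ vertices, although they need not all be extreme. The \textit{size} $s$ of an instance is $n$ plus the bit length of the vertex list. We write $\Pi$ for the nearest-point projection onto $\X$, which is computable in polynomial time (Kozlov et al., 1980).

Three elementary facts are used repeatedly. First, $\Pi$ does not increase distances, so $r_n$ is unchanged if design points may lie outside $\X$. Second, $\diam\X\le 2nr_n$, because $n$ balls must cover a longest segment in $\X$. Third, if $\X$ contains $n+1$ points that are pairwise more than $2r$ apart, then $r<r_n$.

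\subsection{Existing algorithms}

Many methods begin by replacing $\X$ with a finite set. This is true of the integer program of Tan (2013), the hierarchical clustering of Lekivetz and Jones (2015), and minimax clustering; see Pronzato (2017) for a survey. On a finite set the task is the $k$-center problem. There, repeatedly adding the farthest point is within a factor of two of the optimum (Gonzalez, 1985), and some constant loss is unavoidable unless $\mathrm{P}=\mathrm{NP}$ (Feder and Greene, 1988). The same greedy rule applies on a continuous region (Pronzato and Zhigljavsky, 2023), but each step must then locate the largest hole in the design. Searching a grid for this hole takes time exponential in $p$.

For a convex body known only through an oracle, even $r_1$ cannot be estimated in polynomial time within a factor $o(\sqrt{p/\log p})$ (Brieden et al., 2001). Convex hulls have more structure. We use the following lemma of Maurey (see Pisier, 1981), which follows from a variance computation:
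\begin{quote}
\textit{If all vectors in $S$ have norm at most $\rho$, then every point of $\conv S$ is within $\rho/\sqrt k$ of an average of $k$ elements of $S$, with repetitions allowed.}
\end{quote}
This lemma underlies a large literature on covering convex hulls, e.g., Carl et al. (1999). Those bounds are sharp over classes of regions, but they can be far from $r_n$ for a particular region. Using the lemma directly to produce candidate points requires $m^k$ candidates with $k$ of order $(\diam\X/r_n)^2$, which can be as large as $n^2$.

The closest instance-by-instance result we know is due to Zhang (2013). It concerns the related problem of estimating a Gaussian mean in a symmetric convex hull, and loses a factor $O(\log m)$ in risk. For minimax designs, we know of no earlier polynomial-time guarantee that is independent of $m$ and $p$, apart from the factor $2n$ attained by any single point.

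\subsection{Motivating example: A thin simplex}

\begin{proposition}\label{prop:thin}
Let $\X=\conv\{0,e_1/(2n),\dots,e_{p-1}/(2n),e_p\}$, where the $e_i$ are the coordinate vectors, and draw $N$ points uniformly from $\X$. With probability at least $1-N2^{-p}$, every design contained in the convex hull of the sample has $h(\D)\ge (n/2)\,r_n$.
\end{proposition}

Cluster means, and the $C_q$-centers of Mak and Joseph (2018), lie in the convex hull of the sample. Hence, unless $N$ is exponential in $p$, clustering a uniform sample can be as poor as using a single point, up to a constant factor. In high dimensions, the parts of $\X$ that determine $h(\D)$ may have almost no volume. The method below therefore makes no use of volume.

\section{Methodology}

We first show that every point of $\X$ is close to a mixture of few vertices. We then cover these mixtures by a merging step, and improve the cover by a refinement step. Both steps take a trial radius $r$. They may \textit{abort}, but only when $r<r_n$.

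\subsection{Sparse mixtures}

\begin{proposition}\label{prop:sparse}
For $0<\epsilon\le1$, let $k(\epsilon)=\big\lceil (1536/\epsilon)^2\lceil 8\ln(4n^2)\rceil\big\rceil$. Every point of $\X$ is within $\epsilon r_n$ of a convex combination of at most $k(\epsilon)$ vertices.
\end{proposition}

Thus $O(\log n)$ vertices suffice at the resolution of the optimal design, however small $r_n$ is compared with the diameter. The proof uses the partial coloring method of Beck (1981), with the balls of an optimal design serving as pigeonholes. For the general connection between colorings and sparse convex combinations, see Reis and Rothvoss (2022).

\subsection{Merging}

There are too many sparse mixtures to list. However, a mixture of $2^{j+1}$ vertices lies on a segment between two mixtures of $2^j$ vertices, so the mixtures can be built in rounds and thinned after each round.

For a finite set $S$, let \textsc{Thin}$(S)$ be a maximal subset whose points are pairwise more than $2r$ apart. Each discarded point is assigned to a retained point within distance $2r$, and their difference is called a \textit{residual}. Algorithm \ref{alg:merge} saves the directions of these residuals.

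\begin{algorithm}[ht]
\caption{Merging}\label{alg:merge}
\begin{algorithmic}[1]
\Function{Merge}{$r,L$}
\State Abort if $\diam\X>2nr$, or if any $\D_j$ below has more than $n$ points.
\State $\D_0\gets\textsc{Thin}\{v_1,\dots,v_m\}$.
\For{$j=1,\dots,L$}
\State $\D_j\gets\textsc{Thin}\{y+\tfrac{i}{2n}(y'-y):\ y,y'\in\D_{j-1},\ i=0,\dots,2n\}$.
\EndFor
\State $\U_0\gets\{\pm e/\|e\|\}$, over all nonzero residuals $e$ and all nonzero $e\in\bigcup_j(\D_j-\D_j)$.
\State \Return $(\D_L,\U_0)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:merge}
If \textsc{Merge} aborts, then $r<r_n$. Otherwise, provided $2^L\ge k(\epsilon)$,
\begin{equation}\label{eq:merge}
\X\subseteq \D_L+(3L+2)\,r\conv\U_0+\epsilon r_n\B .
\end{equation}
\end{proposition}

Since $L=O(\log\log n)$ rounds suffice, merging alone loses a factor $O(\log\log n)$. Moreover, \eqref{eq:merge} shows that the accumulated error lies in the convex hull of polynomially many \textit{known} vectors. The next step exploits this.

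\subsection{Refinement}

Let $\omega(u)=\max_i\ip{u}{v_i}-\min_i\ip{u}{v_i}$ be the width of $\X$ in direction $u$. Two directions $u,u'$ act almost identically on $\X$ when $\omega(u-u')$ is small. The number of essentially different directions is controlled by the duality theorem of Artstein et al. (2004):
\begin{quote}
\textit{There are universal constants $\alpha,\beta\ge1$ such that, if an origin-symmetric convex body $W$ is covered by $N$ translates of $t\B$, then $\B$ is covered by at most $N^\beta$ translates of $\alpha tW^\circ$, where $W^\circ$ is the polar body.}
\end{quote}
Algorithm \ref{alg:refine} takes two projected steps from a design point along known directions. It keeps the first point reached, and the direction of the total displacement, whenever these are new.

\begin{algorithm}[ht]
\caption{Refinement}\label{alg:refine}
\begin{algorithmic}[1]
\Function{Refine}{$r,\D_L,\U_0$}
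\State $\D\gets\D_L$, $\U\gets\U_0$. Abort as soon as $|\D|>n$ or $|\U\setminus\U_0|>n^{2\beta}$.
\Repeat
\For{all current $y\in\D$ and $u_1,u_2\in\U$, and $\ell=1,\dots,2n$}
\State $y_1\gets\Pi(y+\ell r u_1)$, \quad $y_2\gets\Pi(y_1+\ell r u_2)$.
\State Add $y_1$ to $\D$ if its distance from $\D$ exceeds $2r$.
\If{$y_2\ne y$}
\State $u\gets(y_2-y)/\|y_2-y\|$.
\State Add $u$ to $\U$ if $\omega(u-u')>4\alpha r$ for all $u'\in\U$.
\EndIf
\EndFor
\Until{a full pass adds nothing.}
\State \Return $\D$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:refine}
Apply \textsc{Refine} to the output of \textsc{Merge}. If it aborts, then $r<r_n$. Otherwise, for every $x\in\X$ there is a point $y\in\D$ with
\[
\ip{u}{x-y}\le C_1r\quad\text{for all }u\in\U_0,
\]
where $C_1$ is a universal constant.
\end{proposition}

The proof uses the progress inequality of the perceptron (Novikoff, 1962). Two steps combine weak correlations with $x-y$ into a correlation about $\sqrt2$ times larger, whereas discarding near-duplicates costs only $O(r)$. The algorithm can therefore stop only when the correlations are $O(r)$.

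\subsection{Guarantees and running time}

The complete algorithm sets $L=\lceil\log k(1/8)\rceil$, starts from $r=\diam\X$, and runs \textsc{Merge} followed by \textsc{Refine}. It halves $r$ until a run aborts, and returns the last design obtained.

\begin{theorem}\label{thm:poly}
For $\X=\conv\{v_1,\dots,v_m\}$, this algorithm runs in deterministic time $s^{O(1)}$ and returns a design $\D\subseteq\X$ with at most $n$ points satisfying
\[
h(\D)\le C\sqrt{\log\log n}\;r_n,
\]
where $C$ is a universal constant. The last successful radius $r$ certifies this bound, in the sense that $r/2<r_n\le h(\D)\le (C/2)\sqrt{\log\log n}\;r$.
\end{theorem}

The guarantee extends to non-convex regions that are given in convex pieces.

\begin{corollary}\label{cor:union}
If $\X$ is a finite union of convex hulls, each given by its vertices, then a design in $\X$ with at most $n$ points and $h(\D)=O(\sqrt{\log\log n})\,r_n$ can be computed in polynomial time.
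\end{corollary}

With a little more time, one can instead enumerate the error term in \eqref{eq:merge}. This produces the faithful candidate set that sampling fails to provide.

\begin{theorem}\label{thm:two}
Let $\X=\conv\{v_1,\dots,v_m\}$ and $0<\epsilon\le1$. In deterministic time
\[
s^{O(\epsilon^{-2}(\log\log n+\log(1/\epsilon))^2)},
\]
one can compute a finite set $\mathcal C\subseteq\X$ with $h(\mathcal C)\le\epsilon r_n$, and a design with at most $n$ points and $h(\D)\le(2+\epsilon)r_n$.
\end{theorem}

Every $n$-point design has minimax distance at least $r_n$. Replacing $\X$ by $\mathcal C$ therefore evaluates the criterion of \textit{all} such designs with relative error at most $\epsilon$.

\section{Limits of efficient algorithms}

The running time in Theorem \ref{thm:two} is so nearly polynomial that one might expect the factor $\log\log n$ to be an artifact. We show that it is not, assuming the following hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017). We state it in its usual bounded-occurrence form; see Dinur and Manurangsi (2018).

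\begin{definition}
The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts that there are constants $c_0,\epsilon_0>0$ and $d$ with the following property. Consider 3-CNF formulas with $\nu$ variables, each occurring in at most $d$ clauses. No bounded-error randomized algorithm running in time $O(2^{c_0\nu})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.
\end{definition}

\begin{theorem}\label{thm:hard}
Assume randomized Gap-ETH, and put $\psi(n)=(\log\log n)^{1/100}$. There is no randomized algorithm which, given $v_1,\dots,v_m$ and $n$, runs in time $s^{O(\psi(n))}$ and with probability at least $2/3$ returns a design with at most $n$ points and $h(\D)=O(\psi(n))\,r_n$. This remains true for instances with $m\le n$ and $p\le(\log n)^2$.
\end{theorem}

The proof converts a formula into a polytope that has a fine cover by $2^{o(\nu)}$ balls, but such that any moderately good cover reveals a nearly satisfying assignment. The natural encoding is a Minkowski sum of many small polytopes, one for each piece of the formula. Unfortunately, this sum has far too many vertices. The key step is to enlarge it to a polytope with few vertices that is not much harder to cover.

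\begin{proposition}\label{prop:gadget}
Let $L\ge2$ be an integer, $\Lambda=L^5$ and $H=\Lambda^{L+1}$. For $j\in[L]=\{1,\dots,L\}$ and $i\in[H]$, let $V_{ji}\subseteq H^{-1/2}\B\subseteq\R^p$ be a set of at most $q$ vectors, including $0$. Suppose that, for each $j$, the sets $V_{j1},\dots,V_{jH}$ lie in mutually orthogonal subspaces of dimension $p/H$. Put
\[
P=\frac1L\sum_{j=1}^L\sum_{i=1}^H\conv V_{ji}.
\]
Then there are a convex hull $\X$ of at most $Hq^{2H/\Lambda}$ points and a finite set $\mathcal T$ such that
\[
P\subseteq\X\subseteq P+\mathcal T+\frac{5}{\sqrt L}\,\B,\qquad
\log|\mathcal T|\le\frac HL\log(LHq)+LH+\frac{p}{L^4}\log(3\sqrt{HL}).
\]
\end{proposition}

Call the $H$ summands with a given $j$ a \textit{block}. Each vertex of $\X$ uses at most $\Lambda^j$ summands from block $j$, chosen along an expander graph. A mixture of many vertices spreads almost evenly over the block, which reproduces $P$. A mixture of few vertices touches only a low-dimensional part of the block. The expensive intermediate range is different for each block, so its cost is paid once and not $L$ times. These $L$ ranges must fit geometrically below the sparsity $O(\log n)$ of Proposition \ref{prop:sparse}. This is why $\log\log n$ appears in the lower bound as well as the upper bound.

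The rest of the reduction adapts known ideas. Splitting a formula into large random pieces and testing their agreement follows Dinur and Manurangsi (2018) and Manurangsi (2020), and we analyze the test with the path-counting argument of Gowers (1998). A random linear perturbation limits the number of good assignments, in the spirit of the isolation lemma of Mulmuley et al. (1987).

\section{Discussion}

For convex hulls in any dimension, minimax designs can be approximated in polynomial time within a factor $O(\sqrt{\log\log n})$, and under randomized Gap-ETH a power of $\log\log n$ must be lost. The exponents $1/2$ and $1/100$ do not match. We have not optimized the second, and the correct exponent remains open.

Two other limitations suggest further work. The polynomial in Theorem \ref{thm:poly} has large degree and involves the constants of the duality theorem, so we make no claim about practical speed. Also, the running time depends on the number of vertices. The results therefore do not give efficient algorithms for regions described by a few inequalities but having exponentially many vertices.

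\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Artstein, S., V. Milman, and S. J. Szarek (2004). Duality of metric entropy. \textit{Annals of Mathematics} 159, 1313--1328.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. \textit{Combinatorica} 1, 319--325.

Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits (2001). Deterministic and randomized polynomial-time approximation of radii. \textit{Mathematika} 48, 63--105.

Carl, B., I. Kyrezi, and A. Pajor (1999). Metric entropy of convex hulls in Banach spaces. \textit{Journal of the London Mathematical Society} 60, 871--896.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC report TR16-128.

Dinur, I. and P. Manurangsi (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. \textit{Proceedings of ITCS}.

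Feder, T. and D. Greene (1988). Optimal algorithms for approximate clustering. \textit{Proceedings of STOC}, 434--444.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. \textit{Theoretical Computer Science} 38, 293--306.

Gowers, W. T. (1998). A new proof of Szemer\'edi's theorem for arithmetic progressions of length four. \textit{Geometric and Functional Analysis} 8, 529--551.

Johnson, M. E., L. M. Moore, and D. Ylvisaker (1990). Minimax and maximin distance designs. \textit{Journal of Statistical Planning and Inference} 26, 131--148.

Kozlov, M. K., S. P. Tarasov, and L. G. Khachiyan (1980). The polynomial solvability of convex quadratic programming. \textit{USSR Computational Mathematics and Mathematical Physics} 20, 223--228.

Lekivetz, R. and B. Jones (2015). Fast flexible space-filling designs for nonrectangular regions. \textit{Quality and Reliability Engineering International} 31, 829--837.

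Mak, S. and V. R. Joseph (2018). Minimax and minimax projection designs using clustering. \textit{Journal of Computational and Graphical Statistics} 27, 166--178. arXiv:1602.03938.

Manurangsi, P. (2020). Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). \textit{Proceedings of SODA}.

Manurangsi, P. and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. \textit{Proceedings of ICALP}.

Marcus, A. W., D. A. Spielman, and N. Srivastava (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. \textit{SIAM Journal on Computing} 47, 2488--2509.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. \textit{Combinatorica} 7, 105--113.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. \textit{Symposium on the Mathematical Theory of Automata} 12, 615--622.

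Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.

Pronzato, L. (2017). Minimax and maximin space-filling designs: some properties and methods for construction. \textit{Journal de la Soci\'et\'e Fran\c{c}aise de Statistique} 158, 7--36.

Pronzato, L. and A. Zhigljavsky (2023). Quasi-uniform designs with optimal and near-optimal uniformity constant. \textit{Journal of Approximation Theory} 294, 105931.

Reis, V. and T. Rothvoss (2022). Approximate Carath\'eodory bounds via discrepancy theory. Preprint.

Sauer, N. (1972). On the density of families of sets. \textit{Journal of Combinatorial Theory, Series A} 13, 145--147.

Tan, M. H. Y. (2013). Minimax designs for finite design regions. \textit{Technometrics} 55, 346--358.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. \textit{Annals of Statistics} 41, 2149--2175.
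\par}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection*{Proof of Proposition \ref{prop:thin}}

The points $(2i-1)e_p/(2n)$, $i\in[n]$, show that $r_n\le1/n$. The part of $\X$ with $x_p\ge1/2$ is a copy of $\X$ scaled by $1/2$, so it has probability $2^{-p}$. If the sample misses this part, then its convex hull is at distance at least $1/2$ from $e_p$. \qed

\subsection*{Proof of Proposition \ref{prop:sparse}}

Write $r=r_n$, $\Delta=2nr$, $g=\lceil8\ln(4n^2)\rceil$ and $k=k(\epsilon)$. Translate so that $0\in\X$; then $\X\subseteq\Delta\B$. To keep track of total weight, lift $x$ to $\tilde x=(x,\Delta)$, and consider the convex set
\[
\tilde\X=\{t\tilde x:0\le t\le1,\ x\in\X\}.
\]
It is covered by at most $3n^2$ balls of radius $2r$, centered at the points $i\tilde y/(3n)$ with $i\in[3n]$ and $y$ in an optimal design.

\textit{One reduction step.} Consider $\sum\lambda_i\tilde v_i$ with $M>k$ positive weights of total at most $2$. The $\lfloor M/2\rfloor$ smallest weights are each at most $4/M$. From their indices, form $\lfloor M/(2g)\rfloor\ge M/(4g)$ disjoint groups of size $g$. Each group $J$ has total weight $\lambda_J\le4g/M$.

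The $2^g$ sums $\sum_{i\in J}\sigma_i\lambda_i\tilde v_i$, $\sigma\in\{0,1\}^J$, lie in $\lambda_J\tilde\X$. Hence one ball of radius $2r\lambda_J$ contains the sums for at least a fraction $1/(3n^2)$ of all $\sigma$. By Hoeffding's inequality, a Hamming ball of radius $g/4$ contains a fraction at most $e^{-g/8}\le1/(4n^2)$. So two of these vectors $\sigma$ differ in more than $g/4$ places. Their difference $\chi\in\{0,\pm1\}^J$ satisfies
\[
\Big\|\sum_{i\in J}\chi_i\lambda_i\tilde v_i\Big\|\le4r\lambda_J .
\]
Replace $\lambda_i$ by $\lambda_i(1+\xi_J\chi_i)\ge0$ for $i\in J$, where $\xi_J=\pm1$. Averaging over independent signs shows that some choice moves the full sum by at most
\[
4r\Big(\sum_J\lambda_J^2\Big)^{1/2}\le4r\sqrt{8g/M}\le12r\sqrt{g/M}.
\]
Reversing all signs gives the same bound. More than $M/16$ of the $\chi_i$ are nonzero, so one of these two choices sets at least $M/32$ weights to zero.

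\textit{Iteration.} Start from a convex representation of $\tilde x$, and repeat the step until at most $k$ weights remain. The total movement is at most
\[
12r\sqrt{g/k}\,\sum_{i\ge0}(31/32)^{i/2}\le768r\sqrt{g/k}\le\epsilon r/2 .
\]
The last coordinate shows that the total weight always stays within $\epsilon r/(2\Delta)\le1/2$ of one, so every step is permitted. Let $\mu_i$ be the final weights, $\mu$ their sum, and $y=\sum\mu_iv_i/\mu\in\X$. Then $\|x-y\|\le\|x-\mu y\|+|\mu-1|\Delta\le\epsilon r$. \qed

\subsection*{Proof of Proposition \ref{prop:merge}}

Each abort condition implies $r<r_n$, by the facts in Section 2. Suppose there is no abort, and put $Z=r\conv\U_0$. This set is convex and symmetric, and every residual lies in $2Z$.

We claim that every convex combination of at most $2^j$ vertices lies in $\D_j+(3j+2)Z$. This is clear for $j=0$. A combination of at most $2^{j+1}$ vertices lies between two combinations of at most $2^j$ vertices. By induction, it therefore lies in $[y,y']+(3j+2)Z$ for some $y,y'\in\D_j$. The grid on $[y,y']$ has spacing at most $r$, and the direction of this segment is in $\U_0$ if $y\ne y'$. So each point of the segment is a grid point plus an element of $Z$. Each grid point lies in $\D_{j+1}+2Z$, which proves the claim. Proposition \ref{prop:sparse} now gives \eqref{eq:merge}. \qed

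\subsection*{Proof of Proposition \ref{prop:refine}}

Suppose $r\ge r_n$. The points of $\D$ are more than $2r$ apart, so $|\D|\le n$. The symmetric set $W=\X-\X$ is covered by $n^2$ balls of radius $2r$. Work in its linear span, which contains $\U$ and in which $W^\circ=\{u:\omega(u)\le1\}$. By the duality theorem, the unit ball is covered by at most $n^{2\beta}$ translates of $2\alpha rW^\circ$. Each translate contains at most one added direction. Hence the algorithm does not abort.

Now suppose it returns normally. Fix $x\in\X$, and let $y$ attain the minimum in
\[
\gamma=\min_{y\in\D}\max_{u\in\U}\ip{u}{x-y}.
\]
We must show that $\gamma\le C_1r$. We have $\gamma\le\diam\X\le2nr$, and we may assume $\gamma\ge3r$. Put $\ell=\lfloor\gamma/r\rfloor-2$ and $t=\ell r$, so that $1\le\ell\le2n$ and $\gamma-3r<t\le\gamma-2r$.

If $w$ is within $2r$ of $\D$, then some $u\in\U$ has $\ip{u}{x-w}\ge t$, and consequently
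\[
\|x-\Pi(w+tu)\|^2\le\|x-w-tu\|^2\le\|x-w\|^2-t^2 .
\]
Apply this to $w=y$ to obtain $y_1$. The last pass added nothing, so $y_1$ is within $2r$ of $\D$, and we can apply it again to obtain $y_2$. Then $\|x-y_2\|^2\le\|x-y\|^2-2t^2$. In particular $y_2\ne y$, and
\[
2\ip{y_2-y}{x-y}=\|y_2-y\|^2+\|x-y\|^2-\|x-y_2\|^2\ge\|y_2-y\|^2+2t^2\ge2\sqrt2\,t\,\|y_2-y\|.
\]
So the unit vector $u$ along $y_2-y$ has $\ip{u}{x-y}\ge\sqrt2\,t$. Since $u$ was not added in the last pass, some $u'\in\U$ has $\omega(u-u')\le4\alpha r$. As $x,y\in\X$,
\[
\gamma\ge\ip{u'}{x-y}\ge\sqrt2(\gamma-3r)-4\alpha r .
\]
The result follows with $C_1=(3\sqrt2+4\alpha)/(\sqrt2-1)$. \qed

\subsection*{Proof of Theorem \ref{thm:poly}}

Consider a run that does not abort. For $x\in\X$, take $y\in\D$ from Proposition \ref{prop:refine}, and put $\rho=\|x-y\|$. Applying \eqref{eq:merge} with $\epsilon=1/8$ to both points gives
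\[
x-y=f+z+e,\qquad f\in\D_L-\D_L,\quad z\in(6L+4)r\conv\U_0,\quad\|e\|\le r_n/4 .
\]
Suppose $\rho\ge r_n/2$. Then $\|e\|\le\rho/2$ and $\|f\|\le3\rho/2+(6L+4)r$. If $f\neq0$, its direction belongs to $\U_0$. Taking inner products with $x-y$ therefore gives
\[
\rho^2\le C_1r\{\|f\|+(6L+4)r\}+\rho^2/2\le C_1r\{3\rho/2+(12L+8)r\}+\rho^2/2 .
\]
Hence $\rho\le C_2\sqrt L\,r$ for a universal constant $C_2$. We have shown that $h(\D)\le\max\{r_n/2,\,C_2\sqrt L\,r\}$. Since $h(\D)\ge r_n>0$, it follows that $h(\D)\le C_2\sqrt L\,r$.

The first run has $r\ge r_n$ and does not abort. After $O(\log n)$ halvings, the diameter test forces an abort. For the last successful radius $r$, the run at $r/2$ aborted, so $r/2<r_n$. Since $L=O(\log\log n)$, the stated bounds follow.

For the running time, note that $|\U_0|=O(m+Ln^3)$. \textsc{Refine} makes $O(n^{2\beta})$ passes, each with $O(n^2|\U|^2)$ projections.

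It remains to control bit lengths. Start from a rational radius between $\diam\X$ and $2\diam\X$. The points formed by \textsc{Merge} then have polynomial bit length. In \textsc{Refine}, before a point is tested and stored, round its barycentric weights so that it stays in $\X$ and moves by at most $r$. Likewise, round every direction, including those in $\U_0$, by at most $1/(2n)$ within the unit ball of the span of $\X-\X$, using a fixed rational orthogonal basis. All stored objects then have bit length bounded by one polynomial in $s$. Rounding a direction changes its inner product with any $x-y\in\X-\X$ by at most $r$. The counting argument in Proposition \ref{prop:refine} is unchanged, and the rest of its proof holds with $3r$ and $(4\alpha+1)r$ in place of $2r$ and $4\alpha r$. Only the value of $C_1$ changes. \qed

\subsection*{Proof of Corollary \ref{cor:union}}

We first recall the argument of Gonzalez (1985). From a finite set $S\subseteq\X$, select $n$ points by always taking one farthest from those already selected. Then every point of $S$ is within $2r_n$ of the selection, since otherwise $\X$ would contain $n+1$ points pairwise more than $2r_n$ apart.

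Each convex piece of $\X$ has optimal distance at most $r_n$, by projecting an optimal design onto it. Apply Theorem \ref{thm:poly} to every piece, and apply the selection rule to the union of the resulting designs. \qed

\subsection*{Proof of Theorem \ref{thm:two}}

Take $L=\lceil\log k(\epsilon/2)\rceil$ and run \textsc{Merge} alone, halving $r$ as before. The last successful radius satisfies $r<2r_n$. Put $K=\lceil(4(3L+2)/\epsilon)^2\rceil$ and
\[
\mathcal C=\Big\{\Pi\Big(y+\frac{(3L+2)r}{K}\sum_{i=1}^Ku_i\Big):\ y\in\D_L,\ u_1,\dots,u_K\in\U_0\Big\}.
\]
By \eqref{eq:merge} and Maurey's lemma, $h(\mathcal C)\le\epsilon r/4+\epsilon r_n/2\le\epsilon r_n$. Also $|\mathcal C|\le n|\U_0|^K$, which gives the stated running time. Rounding errors are absorbed by starting from $\epsilon/2$. The selection rule in the preceding proof, applied to $\mathcal C$, gives a design with $h(\D)\le(2+\epsilon)r_n$. \qed

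\subsection*{Proof of Proposition \ref{prop:gadget}}

By Marcus et al. (2018), for every degree $k\ge3$ there is a $k$-regular bipartite multigraph on $H+H$ vertices whose biadjacency matrix has second singular value at most $2\sqrt{k-1}$. Take $k=\Lambda^j$ and divide this matrix by $k$. We obtain a doubly stochastic matrix $G_j$, with at most $\Lambda^j$ nonzero entries in each column, such that
\begin{equation}\label{eq:exp}
\|G_jw-\bar w\mathbf 1\|^2\le4\Lambda^{-j}\|w\|^2\quad\text{for all }w\in\R^H,
\end{equation}
where $\bar w$ is the mean of the entries of $w$. Define
\begin{equation}\label{eq:X}
\X=\conv\ \bigcup_{t=1}^H\ \frac HL\sum_{j=1}^L\sum_{i=1}^HG_j(i,t)\,V_{ji}.
\end{equation}
For each $t$, at most $\sum_j\Lambda^j\le2H/\Lambda$ coefficients are nonzero. This gives the bound on the number of points. By convexity, $\X$ consists exactly of the points
\begin{equation}\label{eq:rep}
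\frac1L\sum_{j,i}(G_jw)_i\,y_{ji},\qquad y_{ji}\in\conv V_{ji},\quad w\ge0,\quad\sum_tw_t=H .
\end{equation}
Taking $w=\mathbf 1$ shows that $P\subseteq\X$.

For the other inclusion, write $w=w^{j,1}+w^{j,2}+w^{j,3}$ for each $j$. The three vectors retain the entries with $w_t\le\Lambda^j$, with $\Lambda^j<w_t\le\Lambda^{j+1}$, and with $w_t>\Lambda^{j+1}$, respectively. This splits \eqref{eq:rep} into three parts.

\textit{Small entries.} Write $G_jw^{j,1}=\mu_j\mathbf 1+e_j$, where $\mu_j\in[0,1]$ is the mean of $w^{j,1}$. Since $0\in V_{ji}$, the terms $\mu_j\mathbf 1$ contribute a point of $P$. By \eqref{eq:exp},
\[
\sum_j\|e_j\|^2\le4\sum_tw_t^2\sum_{j:\,\Lambda^j\ge w_t}\Lambda^{-j}\le8\sum_tw_t=8H .
\]
By orthogonality within each block, the terms $e_j$ contribute a vector of norm at most $L^{-1}H^{-1/2}\sum_j\|e_j\|\le\sqrt{8/L}$.

\textit{Intermediate entries.} Each $t$ is intermediate for at most one $j$, so $\sum_{j,i}(G_jw^{j,2})_i\le H$. This part therefore lies in $(H/L)\conv\bigcup_{j,i}V_{ji}$, which is contained in $(\sqrt H/L)\B$. By Maurey's lemma with $H/L$ terms, it is within $L^{-1/2}$ of a fixed set of at most $(LHq)^{H/L}$ points.

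\textit{Large entries.} The vector $w^{j,3}$ has at most $H/\Lambda^{j+1}$ nonzero entries, so $G_jw^{j,3}$ has at most $H/\Lambda$. This part thus lies in one of at most $2^{LH}$ subspaces of dimension at most $Lp/\Lambda=p/L^4$. Its norm is at most $\sqrt H$. By the volume bound for nets of a ball, it is within $L^{-1/2}$ of a fixed set of at most $2^{LH}(3\sqrt{HL})^{p/L^4}$ points.

Let $\mathcal T$ be the Minkowski sum of the two fixed sets. Since $\sqrt8+2<5$, the proof is complete. \qed

\subsection*{Proof of Theorem \ref{thm:hard}}

Take a formula with $\nu$ variables, each occurring in at least one and at most $d$ clauses. Its number $M$ of clauses satisfies $\nu/3\le M\le d\nu$. We may assume that $\nu$ is large and $\epsilon_0<1$. Implied constants, and the positive constants denoted by $c$, depend only on $d$ and $\epsilon_0$. Set
\[
\delta=\frac1{\lfloor(\log\nu)^{1/48}\rfloor},\qquad\eta=\delta^6,\qquad R=\delta^{-15},\qquad L=\delta^{-16},
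\]
and let $\Lambda$ and $H$ be as in Proposition \ref{prop:gadget}. Since $L\le(\log\nu)^{1/3}$, we have $H^L=\nu^{o(1)}$.

\paragraph{Step 1: Making good assignments rare.}
Put $Q=\delta^{-3}$ and $\tau=\epsilon_0/12$. Draw $\zeta_1,\dots,\zeta_\nu$ independently and uniformly from $\{i/Q:-Q\le i\le Q\}$. For $\sigma\in\{\pm1\}^\nu$, define
\[
F(\sigma)=\frac1\nu\Big(\#\{\text{clauses satisfied by }\sigma\}+\tau\sum_v\zeta_v\sigma_v\Big).
\]
Let $F^*$ be its maximum, attained at $\sigma^*$, and let $A=\{\sigma:F(\sigma)\ge F^*-4\eta\}$. If the formula is satisfiable, every member of $A$ violates at most $(2\tau+4\eta)\nu<\epsilon_0M$ clauses. To contradict Gap-ETH, it therefore suffices to produce, in time $2^{o(\nu)}$, a list that contains a member of $A$ with probability at least $1/2$.

\begin{lemma}\label{lem:rare}
With probability at least $0.9$, $\log|A|=O(\delta^3\log(1/\delta)\,\nu)$.
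\end{lemma}

\begin{proof}
Let $\xi$ be an independent vector of uniform signs. Obtain $\zeta'$ by clipping each coordinate of $\zeta+\xi/Q$ to $[-1,1]$. Then $\zeta'$ has the same distribution as $\zeta$, and $\E\|\zeta'-\zeta-\xi/Q\|_1\le\nu/Q^2$.

Let $\vc(A)$ be the largest size of a set of coordinates on which $A$ takes all sign patterns. Choose $\sigma\in A$ to match $\xi$ on such a set, as a function of those coordinates of $\xi$ only. This shows that $\E_\xi\max_{\sigma\in A}\ip{\xi}{\sigma}\ge\vc(A)$. Evaluating the objective for $\zeta'$ on the set $A$ defined by $\zeta$, we get
\[
0=\E F^*(\zeta')-\E F^*(\zeta)\ge-4\eta+\frac{\tau}{Q\nu}\,\E\vc(A)-\frac{\tau}{Q^2}.
\]
Thus $\E\vc(A)=O(\delta^3\nu)$. Apply Markov's inequality and the bound of Sauer (1972), which gives $|A|\le(e\nu/k)^k$ whenever $\vc(A)\le k$ and $1\le k\le\nu$.
\end{proof}

\paragraph{Step 2: Splitting the formula into pieces.}
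Fix $\zeta$. The function $\nu F$ is a sum of $M+\nu$ terms, each bounded by one in absolute value and involving at most three variables. Make $R$ copies of each term, and give each copy an independent uniform \textit{address} in $[H]^L$. Every variable occurs in at least $R$ and at most $(d+1)R$ copies.

\textit{Piece} $i$ of \textit{block} $j$ consists of the copies whose address has $j$-th coordinate $i$. Let $S_{ji}$ be the set of their variables. Let $F_{ji}$ be their sum multiplied by $H/(R\nu)$, so that $\E F_{ji}=F$. For $z\in[H]^L$, put $T_z=\bigcap_jS_{jz_j}$.

\begin{lemma}\label{lem:pieces}
With probability $1-o(1)$, the following statements all hold.
\begin{enumerate}
\item[(a)] For all $j,i$, we have $|S_{ji}|\le6(d+1)R\nu/H$ and $F_{ji}(\sigma^*)\ge F^*-\eta$.
\item[(b)] For all $j$, all $\sigma$, and all $I\subseteq[H]$ with $|I|\ge\delta H/6$, the average of $F_{ji}(\sigma)$ over $i\in I$ is at most $F(\sigma)+\eta$.
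\item[(c)] For all $j\ne j'$ and all $\Z\subseteq[H]^L$ of density at least $\delta$, there is a set $I\subseteq\{z_j:z\in\Z\}$ with $|I|\ge\delta H/6$ and the following property. For a variable $v$, join the pieces $(j,z_j)$ and $(j',z_{j'})$ whenever $z\in\Z$ and $v\in T_z$. Then, for all but $\nu/R^2$ variables $v$, the pieces $(j,i)$ with $i\in I$ and $v\in S_{ji}$ lie in one connected component.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, (a) fails for a given piece with probability at most $2\exp(-c\eta^2R\nu/H^2)$. For given $j,\sigma,I$, statement (b) fails with probability at most $\exp(-c\eta^2\delta^2R\nu)=\exp(-c\nu/\delta)$. Union bounds over $LH$ and $L2^{\nu+H}$ choices prove these two statements.

For (c), fix $j,j',\Z$. Form a bipartite graph on two copies of $[H]$. Make $(i,i')$ an edge if $\Z$ contains at least a fraction $\delta/2$ of the addresses with $(z_j,z_{j'})=(i,i')$. This graph has density at least $\delta/2$. Call an ordered pair of left vertices, possibly equal, \textit{weak} if it has fewer than $\delta^2H/64$ common neighbors.

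Let $I_0$ be the neighborhood of a uniformly random right vertex, and let $k_0$ count the weak pairs in $I_0$. Then
\[
\E(|I_0|^2-8k_0)\ge\delta^2H^2/4-\delta^2H^2/8=\delta^2H^2/8 .
\]
So we can fix $I_0$ with $|I_0|\ge\delta H/3$ and $k_0\le|I_0|^2/8$. Let $I$ consist of the members of $I_0$ having at most $|I_0|/4$ weak partners in $I_0$. Then $|I|\ge|I_0|/2\ge\delta H/6$. Moreover, any $i_1,i_2\in I$ have at least $|I_0|/2\ge\delta H/6$ \textit{bridges}, meaning vertices $i_3$ for which neither $(i_1,i_3)$ nor $(i_2,i_3)$ is weak. These choices do not depend on the random addresses.

Consider the addresses of the copies containing $v$. Let $X_v$ be the set of their $j$-th coordinates, $Y_v$ the set of their $j'$-th coordinates, and $W_v$ the set of their remaining $(L-2)$-tuples. These three sets are independent, and $v\in T_z$ for every $z\in X_v\times Y_v\times W_v$. Call $v$ \textit{regular} if:
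\begin{itemize}
\item every pair in $I\cap X_v$ has a bridge in $X_v$;
\item every pair in $X_v$ that is not weak has a common neighbor in $Y_v$;
\item every edge in $X_v\times Y_v$ is completed to a member of $\Z$ by some tuple in $W_v$.
\end{itemize}
For regular $v$, any two of the pieces in (c) are joined by a walk of length four.

To bound the failure probability of each condition, fix the two coordinates that define the pair or edge, and expose the other coordinates. The probability that $v$ is not regular is at most
\[
(d+1)^2R^2\big\{(1-\delta/6)^{R-2}+(1-\delta^2/64)^R+(1-\delta/2)^R\big\}\le\frac1{2R^2}.
\]
There are $O(R\nu)$ independent addresses, and changing one affects at most three variables. By the bounded differences inequality, more than $\nu/R^2$ variables fail to be regular with probability at most $\exp(-c\nu/R^5)$. Since $H^L=\nu^{o(1)}$, a union bound over the at most $L^22^{H^L}$ choices of $j,j',\Z$ completes the proof.
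\end{proof}

From now on, assume the conclusions of Lemmas \ref{lem:rare} and \ref{lem:pieces}. Let $\theta$ be a multiple of $\eta$ in $[F^*-2\eta,F^*-\eta]$. The reduction tries all $O(1/\eta)$ possible values.

A \textit{label} for piece $(j,i)$ is an assignment $a_i$ to $S_{ji}$ with $F_{ji}(a_i)\ge\theta$. By (a), the restriction of $\sigma^*$ is always a label. A \textit{labeling} $a$ of a block gives labels to some, possibly all, of its pieces. For labelings $a,a'$ of different blocks $j,j'$, their \textit{agreement} is the fraction of addresses $z$ for which $a_{z_j}$ and $a'_{z_{j'}}$ both exist and coincide on $T_z$.

For a set $I$ of labeled pieces in one block, define a full assignment $g(a,I)$ as follows. Each variable takes its value from the first piece of $I$ containing it, or the value $1$ if there is no such piece. Call $I$ \textit{coherent} if $|I|\ge\delta H/6$, $g(a,I)\in A$, and all labels in $I$ coincide with $g(a,I)$ outside one set of at most $\nu/R^2$ variables.

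\begin{lemma}\label{lem:agree}
If $a$ and $a'$ have agreement at least $\delta$, then $a$ has a coherent set.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pieces}(c) to the set $\Z$ of agreeing addresses. Joined pieces give $v$ the same value. Hence the labels in $I$ coincide with $g=g(a,I)$ outside at most $\nu/R^2$ exceptional variables. These variables occur in at most $(d+1)\nu/R$ copies, so
\[
\frac1{|I|}\sum_{i\in I}F_{ji}(g)\ge\theta-\frac{H}{|I|R\nu}\cdot\frac{2(d+1)\nu}{R}\ge\theta-\eta .
\]
By Lemma \ref{lem:pieces}(b), $F(g)\ge\theta-2\eta\ge F^*-4\eta$.
\end{proof}

\paragraph{Step 3: The design space.}
Choose a multiple $p$ of $H^L$ between $L^2\nu$ and $2L^2\nu$. Allot $p/H^L$ coordinates of $\R^p$ to each address. For every address $z$ and every assignment $\pi$ to $T_z$, draw an independent vector $\phi(z,\pi)$. Its entries are independent uniform signs times $p^{-1/2}$ on the coordinates of $z$, and zero elsewhere. Represent a label by
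\[
b_{ji}(a_i)=\sum_{z:\,z_j=i}\phi(z,a_i|_{T_z}).
\]
This vector has norm $H^{-1/2}$, and the pieces of a block use disjoint sets of $p/H$ coordinates. Represent a labeling $a$ of block $j$ by the sum $y_j(a)$ of its label vectors. Then $\|y_j(a)\|\le1$, with equality when all pieces are labeled.

For $j\ne j'$, the inner product $\ip{y_j(a)}{y_{j'}(a')}$ equals the agreement plus a sum of at most $p$ independent symmetric terms $\pm1/p$. By Lemma \ref{lem:pieces}(a), there are $2^{O(R\nu)}$ pairs of labelings. Since $\delta^2p/(R\nu)\to\infty$, Hoeffding's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:ip}
\ip{y_j(a)}{y_{j'}(a')}\le(\text{agreement of $a$ and $a'$})+\delta
\end{equation}
for all such pairs. Assume this as well.

Let $V_{ji}$ consist of $0$ and all vectors $b_{ji}(a_i)$. Proposition \ref{prop:gadget} applies with $\log q=O(R\nu/H)$. It gives $P$, $\X$ and $\mathcal T$, where
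\begin{equation}\label{eq:sizes}
\log m=O(R\nu/\Lambda)=o(\delta\nu),\qquad
\log|\mathcal T|=O\Big(\frac{R\nu}{L}+\frac{\nu\log L}{L}\Big)=O(\delta\nu).
\end{equation}

\paragraph{Step 4: The design space has a fine cover.}

\begin{lemma}\label{lem:cover}
Let $\log n=\lceil C_3\delta\log(1/\delta)\,\nu\rceil$, with $C_3$ a sufficiently large constant. Then $r_n\le4\sqrt\delta$.
\end{lemma}

\begin{proof}
A coherent set together with its labels is determined by four items: the set $I$, a member of $A$, the exceptional variables, and at most $(d+1)\nu/R$ label entries at those variables. By Lemma \ref{lem:rare}, the logarithm of the number of possibilities is at most
\[
H+\log|A|+O(\nu R^{-2}\log R)+O(\nu/R)=O(\delta^3\log(1/\delta)\,\nu).
\]
Let $\mathcal G$ be the set of all vectors $y_j(a)$ for which the labeled pieces form a disjoint, possibly empty, union of coherent sets. Such a union has at most $6/\delta$ members. Hence $\log|\mathcal G|=O(\delta^2\log(1/\delta)\,\nu)$.

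The polytope $P$ is the convex hull of the points $L^{-1}\sum_jy_j(a^j)$, where $a^j$ is a labeling of block $j$. From each $a^j$, remove coherent sets until none remains. This gives $y_j(a^j)=f_j+e_j$, where $f_j\in\mathcal G$ and $e_j$ represents a labeling with no coherent set. By Lemma \ref{lem:agree} and \eqref{eq:ip}, $\ip{e_j}{e_{j'}}\le2\delta$ for $j\ne j'$. Therefore
\[
\Big\|\frac1L\sum_je_j\Big\|^2\le\frac1L+2\delta\le3\delta .
\]
By convexity, $P\subseteq\conv\mathcal G+\sqrt{3\delta}\,\B$. Maurey's lemma with $1/\delta$ terms now covers $P$ by $|\mathcal G|^{1/\delta}$ balls of radius $3\sqrt\delta$. Consequently, $\X$ is covered by $|\mathcal G|^{1/\delta}|\mathcal T|$ balls of radius $3\sqrt\delta+5/\sqrt L\le4\sqrt\delta$. By \eqref{eq:sizes}, their number is at most $n$.
\end{proof}

\paragraph{Step 5: A good design reveals an assignment.}
Suppose the algorithm in the theorem exists, and run it on $\X$ with this $n$. For large $\nu$, we have $m\le n$, $p\le(\log n)^2$ and $\psi(n)\le(\log\nu)^{1/100}$. Since $\sqrt\delta=O((\log\nu)^{-1/96})$, Lemma \ref{lem:cover} shows that the output satisfies $h(\D)\le1/4$ with probability at least $2/3$.

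Labeling every piece by $\sigma^*$ gives the same unit vector $y^*=\sum_z\phi(z,\sigma^*|_{T_z})$ in all blocks. Thus $y^*\in P\subseteq\X$, and some $x\in\D$ has $\|x-y^*\|\le1/4$.

For $j=1,2$, let $a^j$ give each piece of block $j$ a label maximizing $\ip{x}{b_{ji}(\cdot)}$. Then $y_j(a^j)$ is a unit vector and $\ip{x}{y_j(a^j)}\ge\ip{x}{y^*}$, so $\|x-y_j(a^j)\|\le1/4$. It follows that $\ip{y_1(a^1)}{y_2(a^2)}\ge7/8$. By \eqref{eq:ip} and Lemma \ref{lem:agree}, $g(a^1,I)\in A$ for some $I\subseteq[H]$.

We list the assignments $g(a^1,I)$ for all $\theta$, all design points $x$ and all $I$. This list meets $A$ with probability at least $(0.9-o(1))\cdot2/3>1/2$.

It remains to bound the time. We abandon any trial in which the size bound of Lemma \ref{lem:pieces}(a) fails or some piece has no label. The matrices in \eqref{eq:exp} can be found by exhaustive search in time $2^{O(H^2\log H)}$. The labels, the vectors $\phi$ and the points in \eqref{eq:X} can be listed in time $2^{o(\nu)}$, and the points become integer vectors after scaling by $L\sqrt p$. The instance has $\log s=O(\delta\log(1/\delta)\,\nu)$, so the design algorithm takes time
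\[
2^{O(\psi(n)\,\delta\log(1/\delta)\,\nu)}=2^{o(\nu)}.
\]
The final list also has size $2^{o(\nu)}$. We accept the formula exactly when some listed assignment violates fewer than $\epsilon_0M$ clauses. This test has one-sided error, and a constant number of repetitions contradicts randomized Gap-ETH. \qed

\end{document}
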